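# STABLE LIMITS AND FIXED-WIDTH CONFIDENCE INTERVALS FOR NONPARAMETRIC STOCHASTIC APPROXIMATION UNDER RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Robbins–Monro recursion with gain $c/n$ needs the condition $cI>1/2$ to reach the root-$n$ rate. We ask what becomes of this condition when right-censored lifetimes are given no parametric model. We work at a fixed age $t$ where the lifetime and censoring densities are positive, under mild continuity assumptions and from an initial guess with bounded hazard. The role of $cI$ passes to $a=c\,\mathbb P(C>t)$, where $C$ is the censoring time. The averaged estimate of the survival probability is asymptotically normal at rate $n^{-1/2}$ if $a>1/2$, and at rate $(\log\log n/n)^{1/2}$ if $a=1/2$. If $a<1/2$, the rate is $n^{-a}(\log n)^{a-1}$ and the limit is a totally skewed stable law of index $1/(1-a)$, although all increments are bounded. Unlike its finite-dimensional counterpart, this limit does not depend on the starting point. We use this to construct a single stopping rule whose fixed-width interval has asymptotically exact coverage for every $c>0$, and we determine its sample size in all three regimes.

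**MSC (2020):** 62L12; 62L20; 62N02; 60F05; 60G52.

**Key words:** fixed-width confidence intervals, right censoring, stochastic approximation, predictive recursion, stable laws, self-normalization.

## 1. Introduction

A fixed-width procedure in the sense of Chow and Robbins [6] samples until the estimated error falls below a prescribed level. Boltaeva [4] proposed such a procedure for a parametric family of right-censored lifetimes. Its estimator is the average of a Robbins–Monro recursion with gain $c/n$, driven by the conditional expectation of the full-data score. The analysis there rests on the gain condition $cI>\frac12$, where $I$ is the Fisher information of a censored observation.

In a parametric model a large enough $c$ meets this condition. Without a model, each age $u$ carries its own fraction of the full-data information, namely $\mathbb P(C>u)$, and this fraction typically tends to zero. No gain is then large enough at all ages. What does the recursion do where the condition fails, and can it still deliver a fixed-width interval?

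**Related work.** The nonparametric recursion is an online form of Efron's self-consistency iteration [7]. It is due to Newton and Zhang [17] and is known as predictive recursion. For mixtures with regular kernels, consistency and upper bounds on the rate are available [16, 15]. In finite dimensions, Titterington [19] met the threshold $\frac12$ for recursive estimation from incomplete data; see also [5]. For the scalar Robbins–Monro process the critical rate is $(\log n/n)^{1/2}$. Below the threshold the rescaled error converges almost surely, to a limit that depends on the start [14].

Janson, Mailler and Villemonais [11] prove a similar trichotomy for urns with infinitely many colours. Their limit laws at and beyond the threshold require the leading spectral values to be isolated. Here the spectrum is an interval, and the answer is different. Blanchet, Glynn and Yang [3] study sequential stopping with stable limits, including stochastic approximation with heavy-tailed noise. In our problem the noise is bounded and the recursion itself creates the heavy tail. To our knowledge, no exact rate or limit law was known for this recursion with continuous censored lifetimes.

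Our contributions, all under Assumptions 1–3 below, are: **(i)** the exact rate and limit law for every gain (Theorem 1); **(ii)** the failure of every polynomial rate of uniform convergence when the assumptions hold at all ages (Corollary 1); **(iii)** a stopping rule with asymptotically exact coverage for every gain (Theorem 3); **(iv)** its sample size, which below the threshold has a random limit of infinite mean (Theorem 2). In [4] the gain is said to govern coverage and not sample size. For the present rule the roles are reversed.

The proofs use the counting-process martingales and Duhamel identity of survival analysis [1]. They also use the Poisson description of self-normalized stable sums [13, 12].

Section 2 gives the setting and Section 3 the limit theory. Sections 4 and 5 treat the stopping time and the coverage. Section 6 makes the comparison with [4], Section 7 lists limitations, and Section 8 concludes. Three proofs are deferred to the Appendix.

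## 2. Model, recursion, and assumptions

**Censoring model.** The lifetimes $X_i$ are i.i.d. with survival function $S$. The censoring times $C_i$ are i.i.d. with survival function $K$ and are independent of the lifetimes. The data are $Y_i=X_i\wedge C_i$ and $\delta_i=\mathbf 1\{X_i\le C_i\}$. The target is $S(t)$ for a fixed $t>0$.

**Averaged recursion.** For a survival function $S'$, the conditional expectation under $S'$ of $\mathbf 1\{X>u\}-S'(u)$, given the observation $(y,\delta)$, is

$$\psi(y,\delta,S')(u)=\mathbf 1\{y>u\}+(1-\delta)\mathbf 1\{y\le u\}\frac{S'(u)}{S'(y)}-S'(u).$$

This is the model-free counterpart of the censored score. Define

$$S_n=S_{n-1}+\gamma_n\,\psi(Y_n,\delta_n,S_{n-1}),\qquad \bar S_n=\frac1n\sum_{m=1}^nS_m. \tag{1}$$

**Assumption 1 (lifetimes).** On $[0,t]$, $S(u)=\exp(-\int_0^u\lambda)$ with $\lambda$ continuous and $\lambda(t)>0$. Write $f=\lambda S$.

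**Assumption 2 (censoring).** $K$ is continuous on $[0,t]$, with $K(0)=1$ and $K(t)>0$. It has a left derivative $-g$ at $t$, where $0<g<\infty$.

**Assumption 3 (start and gain).** $S_0$ is a nonrandom, everywhere positive survival function. On $[0,t]$ it equals $\exp(-\int_0^u\lambda_0)$ with $\lambda_0$ bounded. The gain is $\gamma_n=c/(n+b)$, with $c>0$ and $b>c-1$.

Thus $0<\gamma_n<1$, every $S_n$ is a positive survival function, and no projection is needed. These assumptions are in force throughout Sections 3–5. Put

$$\pi=SK,\qquad a(u)=cK(u),\qquad a=a(t),\qquad e_n=S(t)-S_n(t),\qquad \bar e_n=S(t)-\bar S_n(t).$$

We write $\|\cdot\|$ for the supremum norm on $[0,t]$. In estimates, $C$ denotes a constant that may change from line to line.

## 3. Asymptotic theory of the averaged estimator

For $a<\frac12$ let $\alpha=1/(1-a)\in(1,2)$. Take a Poisson process on $(0,\infty)$ with mean measure

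$$\nu(y,\infty)=\kappa y^{-\alpha},\qquad \kappa=\frac{c^{\alpha-1}f(t)K(t)}{\alpha g}. \tag{2}$$

Let $\xi$ be the compensated sum of its points and $\zeta$ the sum of their squares. Then $\xi$ is a mean-zero $\alpha$-stable variable, totally skewed to the right, and $0<\zeta<\infty$ a.s.

**Theorem 1 (three regimes).** *Under Assumptions 1–3, $\|S_n-S\|\to0$ a.s., and the following hold.*

*(i) If $a>\frac12$, then $\sqrt n\,\bar e_n\xrightarrow{d}\mathcal N(0,\sigma^2)$, where*

$$\sigma^2=S(t)^2\int_0^t\frac{\lambda(u)\,du}{S(u)\,\{K(u)-1/(2c)\}}.$$

*(ii) If $a=\frac12$, then $\sqrt{n/\log\log n}\;\bar e_n\xrightarrow{d}\mathcal N(0,\sigma^2)$, where $\sigma^2=f(t)/g$.*

*(iii) If $a<\frac12$, then*

$$n^a(\log n)^{1-a}\,(e_n,\bar e_n)\xrightarrow{d}\Big(\xi,\frac{\xi}{1-a}\Big).$$

For $c=1$ the transition occurs at the median censoring time. Beyond the transition, averaging enlarges the error.

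**Corollary 1 (no uniform polynomial rate).** *Suppose Assumptions 1–3 hold at every $t>0$, and $K(t)\to0$ as $t\to\infty$. Then, whatever the gain $c$, $n^\eta\sup_u|\bar S_n(u)-S(u)|\to\infty$ in probability for every $\eta>0$. The same holds for $S_n$.*

**Proof.** Apply (iii) at an age where $cK(t)<\eta\wedge\frac12$, and note that $\xi\ne0$ a.s. $\square$

### An exact representation

Let $J_k(u)=\mathbf 1\{Y_k\ge u\}$, $L_k(u)=\delta_k\mathbf 1\{Y_k\le u\}$ and $M_k(u)=L_k(u)-\int_0^uJ_k\lambda$. We use the filtration indexed by *age*, which at $u$ records all failures and censorings of all subjects up to age $u$. In this filtration the $M_k$ are orthogonal martingales [1, Ch. II]. For bounded predictable $G_k$,

$$\mathbb E\Big(\sum_{k\le n}\int_0^tG_k\,dM_k\Big)^2=\sum_{k\le n}\mathbb E\int_0^tG_k^2J_k\lambda,\qquad \mathbb E\Big|\int_0^tG_k\,dM_k\Big|\le2\,\mathbb E\int_0^t|G_k|\lambda. \tag{3}$$

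Put $R_n(u)=S_n(u-)$ and $x_j=\gamma_jJ_j/R_j$. Define the weights

$$W_{n,0}=R_n\prod_{j=1}^n(1-x_j),\qquad W_{n,k}=\gamma_kJ_k\frac{R_n}{R_k}\prod_{j=k+1}^n(1-x_j)\quad(1\le k\le n).$$

**Lemma 1 (representation).** *The weights are predictable and lie in $[0,1]$. On $[0,t]$,*

$$-dS_n=W_{n,0}\lambda_0\,du+\sum_{k=1}^nW_{n,k}\,dL_k, \tag{4}$$

$$S(u)-S_n(u)=S(u)\Big[\int_0^u\frac{W_{n,0}}{S}(\lambda_0-\lambda)\,dv+\sum_{k=1}^n\int_0^u\frac{W_{n,k}}{S}\,dM_k\Big]. \tag{5}$$

**Proof.** By induction, $S_n(u)$ depends only on the data up to age $u$. Hence $R_n$ and $J_k$ are adapted and left-continuous, and the weights are predictable.

Set $D_n(u)=1-\gamma_n+\gamma_n(1-\delta_n)\mathbf 1\{Y_n<u\}/S_{n-1}(Y_n)$. Then (1) gives

$$R_n=D_nR_{n-1}+\gamma_nJ_n,\qquad -dS_n=-D_n\,dS_{n-1}+\gamma_n\,dL_n.$$

The first identity says that $D_j=(1-x_j)R_j/R_{j-1}$; in particular $x_j<1$. Iterating both identities gives $R_n=\sum_{k=0}^nW_{n,k}$ and (4). Substituting these in $-d(S_n/S)=(-dS_n-R_n\lambda\,du)/S$ gives (5). $\square$

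The weight $W_{n,k}$ depends on observations that arrive after the $k$th. It is nevertheless predictable in age, so (3) applies to (5).

**Lemma 2 (summable errors).** *Almost surely, $Q:=\inf_nS_n(t)>0$, $\sum_n\|S_n-S\|/n<\infty$ and $\|S_n-S\|\to0$.*

**Proof.** The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\sum_{j\le m}(J_j-\pi)\|=O(m^{2/3})$ a.s. Summation by parts then shows that

$$\sum_j\gamma_j(J_j-\pi)\quad\text{converges uniformly on }[0,t]\text{ a.s.} \tag{6}$$

By (1), $S_n(t)\ge Q_n$, where $Q_0=S_0(t)$ and $Q_n=(1-\gamma_n)Q_{n-1}+\gamma_n\mathbf 1\{Y_n>t\}$. This scalar Robbins–Monro sequence is positive and converges a.s. to $\pi(t)>0$. Hence $Q>0$.

For $u\le t$ we have $Q\le R_j(u)\le1$ and $1-x_j(u)\le e^{-\gamma_jJ_j(t)}$. Let $\tau=c\pi(t)\wedge\frac14$. By (6) there is an a.s. finite $\Xi$ such that, for all $1\le k\le n$,

$$\|W_{n,k}\|\le\Xi\,k^{-1}(k/n)^\tau,\qquad \|W_{n,0}\|\le\Xi\,n^{-\tau}.$$

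Fix a constant $r$ and truncate the weights at these bounds with $r$ in place of $\Xi$. The truncated weights are still predictable. Let $\Delta_n$ be the norm of the right side of (5) computed with them. Doob's inequality and (3) give $\mathbb E\Delta_n^2\le Cr^2n^{-2\tau}$, so $\sum\Delta_n/n<\infty$ a.s. On $\{\Xi\le r\}$ we have $\Delta_n=\|S_n-S\|$. Letting $r\to\infty$ proves summability.

Finally, $\|S_n-S_{n-1}\|\le\gamma_n$. So if $\|S_n-S\|>2\eta$, then $\|S_m-S\|>\eta$ for $n\le m\le(1+\eta/c)n$. Summability allows this for only finitely many $n$. $\square$

**Lemma 3 (asymptotic weights).** *Let $h_{n,k}(u)=(c/k)(k/n)^{a(u)}$. There are a.s. finite random variables $\rho_0\ge\rho_1\ge\cdots$, with $\rho_k\to0$ a.s., such that for all $1\le k\le n$ and $u\le t$,*

$$|W_{n,k}(u)-J_k(u)h_{n,k}(u)|\le\rho_k\,h_{n,k}(u),\qquad W_{n,0}(u)\le\rho_0\,n^{-a(u)}.$$

**Proof.** We have $x_j\le\gamma_j/Q$ and $1-x_j=D_jR_{j-1}/R_j\ge(1-\gamma_1)Q$. Therefore, for $j\ge2$, uniformly in $u$ and with random implied constants,

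$$\log(1-x_j)+a(u)\log\frac j{j-1}=-\gamma_j\frac{J_j-\pi}{S}+O\Big(\frac{\|S_j-S\|}{j}+\frac1{j^2}\Big).$$

By (6) and Lemma 2, the series of these bounded functions converges uniformly. Hence $(n/k)^{a(u)}\prod_{j=k+1}^n(1-x_j)$ is bounded, and it tends to 1 as $k\to\infty$, uniformly in $n\ge k$ and $u$. The same is true of $R_n/R_k$ and of $k\gamma_k/c$. For $W_{n,0}$, use the bound $W_{n,0}\le\prod_{j=2}^n(1-x_j)$. $\square$

### The asymptotically linear representation

Let $s_1=s_2=1$. For $n\ge3$ let $s_n$ be $n^{-1/2}$, $(\log\log n/n)^{1/2}$ or $n^{-a}(\log n)^{a-1}$, in cases (i), (ii) or (iii) respectively. By regular variation, $\sum_{m\le n}s_m=O(ns_n)$. Define

$$H_{n,k}(u)=\frac{S(t)}{S(u)}h_{n,k}(u),\qquad \bar H_{n,k}=\frac1n\sum_{m=k}^nH_{m,k},$$

$$T_n=\sum_{k=1}^n\int_0^tH_{n,k}\,dM_k,\qquad \bar T_n=\frac1n\sum_{m=1}^nT_m=\sum_{k=1}^n\int_0^t\bar H_{n,k}\,dM_k.$$

The summands indexed by $k$ are independent.

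Let $a_*=a\wedge\frac34$. If $a>\frac12$, put $\beta=0$. If $a\le\frac12$, Assumption 2 and the monotonicity of $K$ give a $\beta>0$ with $a+\beta(t-u)\le a(u)\wedge\frac34$ on $[0,t]$. In both cases

$$H_{n,k},\ \bar H_{n,k}\le4c\,\Gamma_{n,k},\qquad \Gamma_{n,k}(u):=k^{-1}(k/n)^{a_*+\beta(t-u)}. \tag{7}$$

For $\beta>0$ we have $\int_0^t(k/n)^{\beta(t-u)}du\le C/\{1+\log(n/k)\}$. Hence

$$\int_0^t\Gamma_{n,k}^2\le\frac{C}{nk}\times\begin{cases}(k/n)^{2a_*-1},&a>\frac12,\\[2pt] \{1+\log(n/k)\}^{-1},&a=\frac12.\end{cases} \tag{8}$$

For $a<\frac12$ write $\ell=\log n$. For each fixed $x>0$ and large $n$,

$$\sum_{k\le x\ell}\int_0^t\Gamma_{n,k}\le Cx^as_n,\qquad \sum_{x\ell<k\le n}\int_0^t\Gamma_{n,k}^2\le\{Cx^{2a-1}+o(1)\}s_n^2, \tag{9}$$

with $C$ independent of $x$. Indeed, the first sum is at most $Cn^{-a}\ell^{-1}\sum_{k\le x\ell}k^{a-1}$. The second is at most $Cn^{-2a}(\ell^{-1}\sum_{k>x\ell}k^{2a-2}+\sum_{k>\sqrt n}k^{2a-2})$.

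**Lemma 4 (linearization).** *We have $\mathbb E|T_n|=O(s_n)$ and $e_n-T_n=o_P(s_n)$. For each fixed $A\ge1$,*

$$\sum_{m\le An}|e_m-T_m|=o_P(ns_n).$$

**Proof.** The bounds (8) sum over $k\le n$ to $O(s_n^2)$. Together with (3), (7), and (9) at $x=1$, this gives the first claim.

Fix $\eta>0$. By Egorov's theorem there are constants $r_k\downarrow0$ such that $\Omega_\eta=\{\rho_k\le r_k\text{ for all }k\ge0\}$ has probability at least $1-\eta$. On this event, (5) splits $e_n-T_n$ into two terms.

The first term is bounded by $Cr_0\int_0^tn^{-a(u)}du$. This is $O(n^{-a})$ always, and $O(n^{-a}/\log n)$ when $a\le\frac12$. In each case it is $o(s_n)$.

The second term is $\sum_k\int_0^tG_{n,k}\,dM_k$, where $G_{n,k}$ is $S(t)(W_{n,k}-J_kh_{n,k})/S$ truncated at $\pm r_kH_{n,k}$. These integrands are predictable. If $a\ge\frac12$, the second moment is at most $C\sum_kr_k^2\int\Gamma_{n,k}^2$. This is $o(s_n^2)$, because $r_k\to0$ and each fixed $k$ contributes $o(s_n^2)$ in (8). If $a<\frac12$, then (9) bounds the first absolute moment by

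$$Cr_1x^as_n+Cr_{\lceil x\ell\rceil}(x^{a-1/2}+1)s_n.$$

Letting $n\to\infty$ and then $x\to0$ shows that this moment is $o(s_n)$.

Thus $\mathbb E[|e_n-T_n|;\Omega_\eta]=o(s_n)$. Both remaining claims follow, since $\sum_{m\le An}s_m=O(ns_n)$ and $ns_n\to\infty$. $\square$

### The variance estimate

We use a Greenwood-type formula computed from the jumps of the estimate itself:

$$V_n=\bar S_n(t)^2\sum_{u\le t}\Big(\frac{\bar S_n(u-)-\bar S_n(u)}{\bar S_n(u)}\Big)^2.$$

The failure times in $[0,t]$ are a.s. distinct. So (4) and Lemmas 2 and 3 give

$$V_n=\sum_{k=1}^n\vartheta_{n,k}U_{n,k},\qquad U_{n,k}=\int_0^t\bar H_{n,k}^2\,dL_k. \tag{10}$$

Here $\vartheta_{n,k}\ge0$. Almost surely, $\sup_{n,k}\vartheta_{n,k}<\infty$ and $\sup_{n\ge k}|\vartheta_{n,k}-1|\to0$ as $k\to\infty$.

**Proposition 1 (normal regimes).** *If $a\ge\frac12$, then $\bar T_n/s_n\xrightarrow{d}\mathcal N(0,\sigma^2)$. Moreover, $V_n/s_n^2\to\sigma^2$ in probability and $\liminf V_n/s_n^2\ge\sigma^2$ a.s.*

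**Proposition 2 (stable regime).** *Let $a<\frac12$, $\xi_n=T_n/s_n$ and $\zeta_n=s_n^{-2}\sum_{k\le n}\int_0^tH_{n,k}^2\,dL_k$. Then $(\xi_n,\zeta_n)\xrightarrow{d}(\xi,\zeta)$. For each $A>1$, uniformly in $n/A\le m\le An$,*

$$\frac{\bar e_m}{s_n}=\frac{(n/m)^a}{1-a}\,\xi_n+o_P(1),\qquad \frac{V_m}{s_n^2}=\frac{(n/m)^{2a}}{(1-a)^2}\,\zeta_n+o_P(1). \tag{11}$$

Both propositions are proved in the Appendix. Together with Lemmas 2 and 4 they prove Theorem 1.

**Remark 1 (source of the heavy tail).** Let $a<\frac12$. A failure of subject $k$ within about $1/\log n$ of age $t$ retains a mass of order $k^{a-1}n^{-a}$. The first such failure has $k$ of order $\log n$. By (9), if $k_n/\log n\to\infty$, the terms of $T_n$ with $k>k_n$ contribute $o_P(s_n)$. To first order, the error after $n$ observations is therefore a function of the first $k_n$ of them.

## 4. Sequential procedure and sample size

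**The critical value.** For $0<y<\frac12$ let $Z_y=\xi/\sqrt\zeta$, built from (2) with $\alpha=1/(1-y)$. Changing $\kappa$ only rescales the Poisson points, so the law of $Z_y$ depends on $y$ alone. It is one of the self-normalized laws of Logan, Mallows, Rice and Shepp [13]. For $y\ge\frac12$ let $Z_y$ be standard normal. Fix a level $p\in(0,1)$ and put $z=\Phi^{-1}(\frac{1+p}2)$.

**Lemma 5 (quantiles).** *For each $y>0$, the distribution function of $|Z_y|$ is continuous and strictly increasing on $[0,\infty)$. Its $p$-quantile $q(y)$ is positive and continuous in $y$, and $q(y)=z$ for $y\ge\frac12$.*

**The procedure.** Estimate $a$ by

$$\hat a_n=c\,\frac{1+\#\{i\le n:Y_i>t\}}{(n+1)\,\bar S_n(t)}.$$

Define

$$N_\varepsilon=\inf\{n\ge1/\varepsilon:\ q(\hat a_n)^2V_n\le\varepsilon^2\},\qquad \mathcal I_\varepsilon=[\bar S_{N_\varepsilon}(t)-\varepsilon,\ \bar S_{N_\varepsilon}(t)+\varepsilon]. \tag{12}$$

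The rule uses no density estimate and no knowledge of the regime. By Lemmas 2 and 5, $q(\hat a_n)\to q:=q(a)$ a.s. Put

$$n_\varepsilon=\begin{cases}z^2\sigma^2\varepsilon^{-2},&a>\frac12,\\[2pt] z^2\sigma^2\varepsilon^{-2}\log\log(1/\varepsilon),&a=\frac12,\\[2pt] \varepsilon^{-1/a}\{a^{-1}\log(1/\varepsilon)\}^{-(1-a)/a},&a<\frac12.\end{cases}$$

**Theorem 2 (sample size).** *Under Assumptions 1–3, $N_\varepsilon<\infty$ a.s. If $a\ge\frac12$, then $N_\varepsilon/n_\varepsilon\to1$ in probability as $\varepsilon\to0$. If $a<\frac12$, then*

$$\frac{N_\varepsilon}{n_\varepsilon}\xrightarrow{d}\Big(\frac{q\sqrt\zeta}{1-a}\Big)^{1/a}\qquad\text{and}\qquad\frac{\mathbb EN_\varepsilon}{n_\varepsilon}\to\infty.$$

**Proof.** By Propositions 1 and 2, $V_m\to0$ in probability, hence a.s. along a subsequence. So $N_\varepsilon$ is finite. Write $n=\lceil n_\varepsilon\rceil$.

*The case $a\ge\frac12$.* Here $z^2\sigma^2s_n^2\sim\varepsilon^2$. The sequence $s_m^2$ is eventually decreasing and is regularly varying with index $-1$. Fix $\eta\in(0,\frac12)$. By Proposition 1, a.s. for all small $\varepsilon$,

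$$q(\hat a_m)^2V_m\ge(1-\eta)z^2\sigma^2s_m^2>\varepsilon^2\qquad\text{for }1/\varepsilon\le m\le(1-2\eta)n.$$

At $m=\lceil(1+\eta)n\rceil$, the ratio $q(\hat a_m)^2V_m/\varepsilon^2$ tends to $1/(1+\eta)$ in probability. This proves the claim.

*The case $a<\frac12$.* Here $s_n\sim\varepsilon$. We first exclude early stopping. Fix $A,B>1$. Let $\zeta_n^B$ be the part of $\zeta_n$ that comes from the window

$$\ell/B<k\le B\ell,\qquad t-B/\ell\le u\le t. \tag{13}$$

For small $\varepsilon$ we have $1/\varepsilon\ge2B\ell$. Since $H_{m,k}$ decreases in $m$, on the window

$$\bar H_{m,k}\ge\tfrac12H_{m,k}\ge\tfrac12A^aH_{n,k}\qquad\text{for }1/\varepsilon\le m\le n/A.$$

By (10), $V_m\ge\{\frac14-o(1)\}A^{2a}s_n^2\zeta_n^B$ for all these $m$ simultaneously. The proof of Proposition 2 shows that $\zeta_n^B\xrightarrow{d}\zeta^B$, where $\zeta^B\uparrow\zeta$ as $B\to\infty$. Hence

$$\limsup_{\varepsilon\to0}\mathbb P(N_\varepsilon\le n/A)\le\mathbb P(q^2A^{2a}\zeta\le5),$$

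and the right side tends to 0 as $A\to\infty$.

Put $\Theta_n=\{q\sqrt{\zeta_n}/(1-a)\}^{1/a}$. Its limit in law lies in $(0,\infty)$. By (11), uniformly in $n/A\le m\le An$,

$$q(\hat a_m)^2V_m/\varepsilon^2=(n\Theta_n/m)^{2a}+o_P(1).$$

The leading term is strictly decreasing in $m$ and equals 1 at $m=n\Theta_n$. Since $A$ is arbitrary,

$$N_\varepsilon/n-\Theta_n\to0\quad\text{in probability}. \tag{14}$$

This gives the limit law. Finally, $\sqrt\zeta$ is at least the largest Poisson point, so $\mathbb P(\sqrt\zeta>y)\ge1-e^{-\kappa y^{-\alpha}}$. Since $1/a>2>\alpha$, the limit has infinite mean. Fatou's lemma completes the proof. $\square$

## 5. Consistency of the fixed-width interval

**Theorem 3 (coverage for every gain).** *Under Assumptions 1–3, for every $c>0$ and $p\in(0,1)$,*

$$\lim_{\varepsilon\to0}\mathbb P\{S(t)\in\mathcal I_\varepsilon\}=p.$$

**Proof.** Write $N=N_\varepsilon$ and $n=\lceil n_\varepsilon\rceil$.

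*The case $a\ge\frac12$.* We verify Anscombe's condition [2] directly. Let $0<\eta<\frac12$. On $\{|N-n|\le\eta n\}$, Lemma 4 gives

$$|N\bar e_N-n\bar e_n|\le\sum_{|m-n|\le\eta n}|e_m|\le\sum_{|m-n|\le\eta n}|T_m|+o_P(ns_n).$$

For large $n$ the last sum has mean at most $C\eta ns_n$. Since $N/n\to1$ in probability and $\eta$ is arbitrary, $\bar e_N=\bar e_n+o_P(s_n)$. As $\varepsilon\sim z\sigma s_n$, Theorem 1 gives $\mathbb P(|\bar e_N|\le\varepsilon)\to2\Phi(z)-1=p$.

*The case $a<\frac12$.* By (11), (14) and $s_n\sim\varepsilon$,

$$\frac{\bar e_N}{\varepsilon}=\frac{\Theta_n^{-a}\,\xi_n}{1-a}+o_P(1)=\frac{\xi_n}{q\sqrt{\zeta_n}}+o_P(1)\xrightarrow{d}\frac{Z_a}{q}.$$

By Lemma 5 the coverage tends to $\mathbb P(|Z_a|\le q)=p$. $\square$

**Remark 2 (no consistent variance estimate is needed).** The general stopping theory of Glynn and Whitt [10] assumes a strongly consistent variance estimate. For $a<\frac12$, the ratio $V_n/s_n^2$ has a random limit. Stopping on it causes no bias because, by (11), $\bar e_m/\sqrt{V_m}$ is asymptotically constant over the whole range where the rule stops.

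## 6. Comparison with the parametric procedure and practical guidance

**The correction $1/(2c)$.** The variance in Theorem 1(i) is the Kaplan–Meier variance with $K$ replaced by $K-1/(2c)$. This may seem to conflict with Theorem 1 of [4], which states that averaging attains $I^{-1}$ whenever $cI>\frac12$. That statement does not hold for the gain $c/n$; the averaging theorem of [18] requires more slowly decreasing gains.

For a counterexample take uncensored data with $\log X\sim\mathcal N(\theta,1)$ and $c=I=1$. The iterate is the sample mean of the $\log X_i$, up to $O(1/n)$ a.s. Its average has asymptotic variance $\int_0^1\log^2x\,dx=2$, not 1.

For the linearized scalar recursion, identity (16) below gives the variance $\{I-1/(2c)\}^{-1}$. The corresponding coverage is $2\Phi(z\sqrt{1-1/(2cI)})-1$. This agrees with the simulations reported in [4], whose results are not used in our proofs.

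**Table 1.** Coverage of the parametric rule at nominal level $0.95$.

| $cI$ | 0.75 | 1 | 1.5 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|
| formula above | 0.74 | 0.83 | 0.89 | 0.91 | 0.93 | 0.93 | 0.94 |
| reported in [4] | 0.75 | 0.83 | 0.88 | 0.90 | 0.92 | 0.93 | 0.93 |

**An example.** Let lifetimes and censoring times be standard exponential, and take $c=1$, so that $a=e^{-t}$. The root-$n$ rate holds for $t<\log2$. At $t=\log3$ the limit is $\frac32$-stable, and rule (12) takes of order $\varepsilon^{-3}/\log^2(1/\varepsilon)$ observations. The Kaplan–Meier estimator needs of order $\varepsilon^{-2}$ at the same age.

**Practical guidance.** One should choose $c$ so that $cK(t)$ is well above $\frac12$ at the largest age of interest. The statistic $\hat a_n$ monitors this. Theorem 3 protects the limiting coverage when the choice fails, but convergence may be slow. Our bound on the effect of $S_0$ is smaller than the stable term only by the factor $(\log n)^{-a}$. We have not simulated rule (12).

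## 7. Discussion and open problems

The results hold for fixed $S$, $K$ and $t$; we claim no uniformity over these. The estimate $S_n$ has a jump at each observed failure, so its storage grows, unlike that of the parametric recursion. It is also less efficient than the Kaplan–Meier estimator for every finite $c$.

Corollary 1 sets a limit on any general rate theorem for predictive recursion with harmonic weights that covers censored data. Normal limits for Newton's algorithm have been obtained when the data are generated by the algorithm's own predictive rule [8]. Martingale posteriors for censored data [9] use a related construction. That sampling scheme differs from the i.i.d. sampling studied here.

**Open problems.** (i) The exact rate of uniform convergence on the half-line, and the rate for the mean lifetime. (ii) The order of $\mathbb EN_\varepsilon$ when $a<\frac12$. (iii) Interval censoring, where the predictability in Lemma 1 is lost.

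## 8. Conclusion

Without a parametric model, the gain condition becomes the local condition $c\,\mathbb P(C>t)>\frac12$. Under Assumptions 1–3, the error below this threshold comes from the first few failures near age $t$ and has a stable limit. Self-normalization leaves a single unknown, which the data estimate consistently. Rule (12) therefore has the correct limiting coverage for every gain, and the gain determines how many observations it takes.

## Appendix: Remaining proofs

### Proof of Proposition 1

*Step 1 (variance).* Let $v_n=\operatorname{Var}\bar T_n=\sum_k\mathbb EU_{n,k}=\int_0^t\sum_k\bar H_{n,k}^2\,\pi\lambda$. Define

$$\phi_y(x)=x^{-1}\int_x^1(x/w)^y\,dw,$$

which equals $(x^{y-1}-1)/(1-y)$ for $y\ne1$. This function decreases in both $x$ and $y$, so $\phi_{a(u)}(x)\le4x^{a_*-1}$. Comparing sums with integrals gives

$$n\bar H_{n,k}(u)=c\,\frac{S(t)}{S(u)}\{\phi_{a(u)}(k/n)+O(1/k)\},$$

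and then

$$nv_n=c^2S(t)^2\int_0^t\frac{K(u)\lambda(u)}{S(u)}\int_{1/n}^1\phi_{a(u)}(x)^2\,dx\,du+O(n^{1-2a_*}). \tag{15}$$

Direct integration gives

$$\int_0^1\phi_y(x)^2\,dx=\frac2{y(2y-1)},\qquad y>\tfrac12. \tag{16}$$

If $a>\frac12$, monotone convergence yields $nv_n\to\sigma^2$.

If $a=\frac12$, ages bounded away from $t$ contribute $O(1)$ to (15). Uniformly in $\frac12<y\le\frac34$,

$$\int_{1/n}^1\phi_y^2=\frac1{(1-y)^2}\cdot\frac{1-n^{-(2y-1)}}{2y-1}+O(1).$$

As $u\uparrow t$ we have $2a(u)-1\sim2cg(t-u)$. The function $w\mapsto(1-n^{-w})/w$ is decreasing, and its integral over $(0,\eta)$ is asymptotic to $\log\log n$ for each $\eta>0$. Since $2cK(t)=1$,

$$nv_n\sim c^2f(t)K(t)\,\frac{4}{2cg}\,\log\log n=\frac{f(t)}g\log\log n.$$

In both cases $v_n\sim\sigma^2s_n^2$.

*Step 2 (normality).* By (8), the terms with $k\le\sqrt n$ contribute $o(s_n^2)$ to $v_n$. For $k>\sqrt n$, (7) gives $\bar H_{n,k}\le C(nk)^{-1/2}\le Cn^{-3/4}$. These summands of $\bar T_n$ are therefore uniformly $o(s_n)$, and Lindeberg's theorem applies.

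*Step 3 (variance estimate).* The variables $U_{n,k}/s_n^2$ are independent in $k$ and lie in $[0,C/k]$. Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_{k>\sqrt n}(U_{n,k}-\mathbb EU_{n,k})\Big|>\eta s_n^2\Big)\le2e^{-\eta^2\sqrt n/C}.$$

Hence $s_n^{-2}\sum_{k>\sqrt n}U_{n,k}\to\sigma^2$ a.s. The remaining terms are nonnegative and have total mean $o(s_n^2)$. Both claims about $V_n$ now follow from (10). $\square$

### Proof of Proposition 2

Fix $A>1$ and let $m$ range over $[n/A,An]$. Constants may depend on $A$. A superscript $B$ denotes restriction of the sums and integrals to the window (13), where $\ell=\log n$.

*Step 1 (outside the window).* Let $n'=\lfloor An\rfloor$. By (7), $H_{m,k}$ and $\bar H_{m,k}$ are at most $C\Gamma_{n',k}$ for all $m$ in the range. Split the complement of the window into three parts:

- $k\le\ell/B$, where $\sum\int\Gamma_{n',k}\le CB^{-a}s_n$ by (9);
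- $k>B\ell$, where $\sum\int\Gamma_{n',k}^2\le\{CB^{2a-1}+o(1)\}s_n^2$ by (9);
- $\ell/B<k\le B\ell$ and $u<t-B/\ell$, where $\sum\int\Gamma_{n',k}\le CB^ae^{-\beta B/2}s_n$, because $\log(n'/k)\ge\ell/2$.

Put $\omega(B)=B^{-a}+B^{a-1/2}+B^ae^{-\beta B/2}$, which tends to 0 as $B\to\infty$. Then (3) gives

$$\limsup_n\max_m\,\mathbb E|T_m-T_m^B|/s_n\le C\omega(B). \tag{17}$$

Similarly,

$$\limsup_n\ s_n^{-1}\,\mathbb E\Big(\sum_{k\le n'}\int_{\rm outside}\Gamma_{n',k}^2\,dL_k\Big)^{1/2}\le C\omega(B). \tag{18}$$

For (18), bound the root of a sum of squares by the sum on the first and third parts, and use Jensen's inequality on the second. By (10), this controls $\zeta_n-\zeta_n^B$ and the outside parts of all the $V_m$ simultaneously.

*Step 2 (inside the window).* Write $k=x\ell$ and $u=t-v/\ell$. By Assumption 2, $\{a(u)-a\}\log(m/k)=cgv+o(1)$ uniformly on the window. With $\chi(x,v)=c\,x^{a-1}e^{-cgv}$, we obtain uniformly in $m$, $k$ and $u$

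$$H_{m,k}(u)=\{1+o(1)\}\,s_n(n/m)^a\chi(x,v),\qquad \bar H_{m,k}(u)=\frac{1+o(1)}{1-a}H_{m,k}(u). \tag{19}$$

The second relation holds because $m^{-1}\sum_{j=k}^m(m/j)^{a(u)}\to1/(1-a)$.

Consider the points $(k/\ell,\ \ell(t-Y_k))$ with $\delta_k=1$ that lie in $\mathcal D_B=(1/B,B]\times[0,B]$. The subjects contribute independently, each with probability $O(1/\ell)$. The mean measure converges to $\mu\,dx\,dv$, where $\mu=f(t)K(t)$. By the Poisson limit theorem for null arrays, the points converge in law to the restriction to $\mathcal D_B$ of a Poisson process $\Pi$ of intensity $\mu$ on $(0,\infty)^2$.

The compensator $\sum_k\int\chi J_k\lambda\,du$ over the window has $O(\ell)$ independent terms, each of size $O(1/\ell)$. It therefore converges in probability to $\mu\iint_{\mathcal D_B}\chi$. Thus

$$(\xi_n^B,\zeta_n^B)\xrightarrow{d}(\xi^B,\zeta^B):=\Big(\int_{\mathcal D_B}\chi\,(d\Pi-\mu\,dx\,dv),\ \int_{\mathcal D_B}\chi^2\,d\Pi\Big).$$

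The image of $\mu\,dx\,dv$ under $\chi$ is the measure (2), since

$$\mu\int_0^\infty(ce^{-cgv}/y)^\alpha\,dv=\kappa y^{-\alpha}.$$

As $\int(y\wedge y^2)\,\nu(dy)<\infty$, we have $(\xi^B,\zeta^B)\to(\xi,\zeta)$ in probability as $B\to\infty$. With (17) and (18), this proves $(\xi_n,\zeta_n)\xrightarrow{d}(\xi,\zeta)$. The statement about $V_m$ in (11) follows from (10), (18) and (19).

*Step 3 (averaging).* The expected number of failures in the window is bounded. So (3), (17) and (19) give, for every $A$,

$$\max_{n/A\le m\le An}\mathbb E|T_m-(n/m)^aT_n|=o(s_n).$$

For any $A'>A$ and large $n$, Lemma 4 and regular variation give

$$\sum_{j\le n/A'}\mathbb E|T_j-(n/j)^aT_n|\le C(A')^{a-1}ns_n,$$

with $C$ independent of $A'$. Apply the first bound with $A'$ in place of $A$, let $A'\to\infty$, and use Lemma 4 again. This yields

$$\sum_{j\le An}|e_j-(n/j)^aT_n|=o_P(ns_n).$$

Since $m^{-1}\sum_{j\le m}(n/j)^a\sim(n/m)^a/(1-a)$, the statement about $\bar e_m$ in (11) follows. $\square$

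### Proof of Lemma 5

For $y<\frac12$ normalize the mean measure as $\nu(dx)=(2-\alpha)x^{-\alpha-1}dx$.

*No atoms.* Given all the other points, the largest point $x$ has a density. Also $(\xi,\zeta)=(x+\xi',x^2+\zeta')$, where $\xi'$ and $\zeta'>0$ are determined by the other points. For each $r\ge0$, the equation $(x+\xi')^2=r^2(x^2+\zeta')$ has at most two roots. Hence $\mathbb P(|Z_y|=r)=0$.

*Full support.* Fix $r\ge0$ and let $\eta\to0$. The points below $\eta$ contribute $o_P(1)$ to both $\xi$ and $\zeta$, while $d=\int_\eta^\infty x\,\nu(dx)\to\infty$. With positive probability, independently of the small points, there is exactly one point above $\eta$ and it lies within 1 of $d/(1+r)$. Conditionally on this event, $Z_y=-r+o_P(1)$. So $r$ belongs to the support of $|Z_y|$.

*Continuity in $y$.* We have

$$\mathbb Ee^{i\theta\xi+iw\zeta}=\exp\int_0^\infty(e^{i\theta x+iwx^2}-1-i\theta x)(2-\alpha)x^{-\alpha-1}\,dx.$$

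The first factor of the integrand is $O(x\wedge x^2)$, so the integral is continuous in $\alpha\in(1,2)$. Near zero that factor equals $x^2(iw-\theta^2/2)+O(x^3)$. Since $\int_0^1(2-\alpha)x^{1-\alpha}dx=1$, the integral tends to $iw-\theta^2/2$ as $\alpha\uparrow2$. Hence $(\xi,\zeta)$ converges in law to $(\mathcal N(0,1),1)$.

The law of $Z_y$ is therefore weakly continuous in $y\in(0,\infty)$. The distribution functions of $|Z_y|$ are continuous and strictly increasing, so their quantiles are continuous in $y$. $\square$

## REFERENCES

1. Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N.: *Statistical Models Based on Counting Processes*. Springer, New York (1993)
2. Anscombe, F.J.: Large-sample theory of sequential estimation. *Proc. Camb. Philos. Soc.* **48**, 600–607 (1952)
3. Blanchet, J., Glynn, P., Yang, W.: Extending subsampling to sequential stopping. arXiv:2609.00717 (2026)
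4. Boltaeva, N.: Averaged stochastic approximation for sequential fixed-width confidence intervals under right censoring. *Acta NUUZ* **2/3**, 59–67 (2026)
5. Cappé, O., Moulines, E.: On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B* **71**, 593–613 (2009)
6. Chow, Y.S., Robbins, H.: On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* **36**, 457–462 (1965)
7. Efron, B.: The two sample problem with censored data. In: *Proc. 5th Berkeley Symp. Math. Statist. Probab.*, vol. 4, pp. 831–853 (1967)
8. Fortini, S., Petrone, S.: Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. R. Stat. Soc. B* **82**, 1087–1114 (2020)
9. Fong, E., Lehmann, B.: A predictive approach to Bayesian nonparametric survival analysis. In: *Proc. AISTATS*, PMLR **151** (2022)
10. Glynn, P.W., Whitt, W.: The asymptotic validity of sequential stopping rules for stochastic simulations. *Ann. Appl. Probab.* **2**, 180–198 (1992)
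11. Janson, S., Mailler, C., Villemonais, D.: Fluctuations of balanced urns with infinitely many colours. arXiv:2111.13571 (2021)
12. LePage, R., Woodroofe, M., Zinn, J.: Convergence to a stable distribution via order statistics. *Ann. Probab.* **9**, 624–632 (1981)
13. Logan, B.F., Mallows, C.L., Rice, S.O., Shepp, L.A.: Limit distributions of self-normalized sums. *Ann. Probab.* **1**, 788–809 (1973)
14. Major, P., Révész, P.: A limit theorem for the Robbins–Monro approximation. *Z. Wahrscheinlichkeitstheorie Verw. Gebiete* **27**, 79–86 (1973)
15. Martin, R.: On nonparametric estimation of a mixing density via the predictive recursion algorithm. arXiv:1812.02149 (2018)
16. Martin, R., Tokdar, S.T.: Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Stat.* **3**, 1455–1472 (2009)
17. Newton, M.A., Zhang, Y.: A recursive algorithm for nonparametric analysis with missing data. *Biometrika* **86**, 15–26 (1999)
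18. Polyak, B.T., Juditsky, A.B.: Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30**, 838–855 (1992)
19. Titterington, D.M.: Recursive parameter estimation using incomplete data. *J. R. Stat. Soc. B* **46**, 257–267 (1984)
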